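# A MASS-BALANCE PROOF OF PERFECT SAMPLING FOR DOEBLIN CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Athreya and Stenflo proved that, for i.i.d. random maps with measurable coalescence events, the Propp–Wilson method succeeds exactly when coalescence has positive probability, and that some iterate of the kernel then satisfies Doeblin's condition. Conversely, on a Borel space, a one-step Doeblin condition yields a successful system of maps and a perfect sample of size $N!$, with $N$ geometric. We give a short, self-contained proof of these results. Termination and exactness both follow by comparing total masses in one inequality between measures.

## 1. Introduction

Propp and Wilson [13] showed how to draw exactly from the stationary law of a Markov chain by composing random maps backwards until the composition is constant. Athreya and Stenflo [3] related the success of this method on general state spaces to Doeblin's condition. This note simplifies the proof of their result.

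Let $\mathbf P$ be a transition probability on a nonempty measurable space $(X,\mathcal B)$. For a finite measure $\rho$, write $\rho\mathbf P=\int\mathbf P(x,\cdot)\,d\rho(x)$, and call $\rho$ invariant if $\rho\mathbf P=\rho$. The one-step Doeblin condition asks for a probability measure $\nu$ and a number $0<\alpha<1$ with

$$\mathbf P(x,\cdot)\ge\alpha\nu(\cdot),\qquad x\in X. \tag{1}$$

The main result of [3] consists of its Theorems 1 and 2, which we prove under the same numbers. The first says that, for a regular system of maps (defined in Section 2), success is equivalent to coalescence with positive probability and forces (1) for some power of $\mathbf P$. It also says that, on a Borel space, (1) yields a successful system. The second extracts from that system $N!$ points, each marginally stationary.

Much of the surrounding theory is well known. Foss and Tweedie [5] proved that the method is available, after subsampling if necessary, exactly for uniformly ergodic chains; see also [8]. The sampler for one point is the multigamma coupler of Murdoch and Green [11], based on the splitting of [2, 12]. Its output law is a geometric mixture; see [1, 4, 6]. The shortest complete proof that we can assemble from these sources has four separate parts:

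- (a) a geometric tail estimate over blocks of maps, for termination;
- (b) a passage to the limit in $\mathbf P^n$, or a computation with the mixture series, for invariance of the output law;
- (c) restriction to the coalescence event, for the minorization;
- (d) Doeblin's contraction or coupling argument, for uniqueness.

We instead study the output law $\lambda$ before knowing that the algorithm terminates, so that its mass may be less than one. If $T$ is the running time and $\lambda_n$ is the part of $\lambda$ produced by time $n$, then

$$\lambda\ \ge\ \lambda\mathbf P^n+\Pr(T=\infty)\,\lambda_n .$$

Since $\lambda$ and $\lambda\mathbf P^n$ have the same mass, they are equal and the last term vanishes. This replaces both (a) and (b). The minorants in (c) are the measures $\lambda_n$, which increase to $\lambda$, and this makes (d) unnecessary. No tail estimate, series computation or ergodic theorem is used, and no invariant measure is assumed to exist.

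The ingredients have precedents. Obtaining invariance from backward compositions goes back at least to Letac [10]. The total-mass part of our inequality is a limiting form of the submultiplicativity of coalescence tails in [5]. Our contribution is to combine the two in one step. The saving concerns the result as a whole: for the law of a single output point, with uniqueness granted, the known series computation is about as short.

Section 2 contains the inequality and Theorem 1, and Section 3 treats the sampler. An example in Section 4 shows that the one-step hypothesis in the converse cannot be weakened to two steps.

## 2. I.i.d. random maps and coalescence

**2.1. Representation by random maps.** An *iterated function system* (IFS) consists of a probability space $(S,\mathcal S,\mu)$ and a jointly measurable map $(x,s)\mapsto w_s(x)$ from $X\times S$ to $X$. It *represents* the kernel $\mathbf P(x,A)=\mu(s:w_s(x)\in A)$. Given independent $I_1,I_2,\dots$ with law $\mu$, put

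$$Z_n=w_{I_n}\circ\cdots\circ w_{I_1},\qquad \hat Z_n=w_{I_1}\circ\cdots\circ w_{I_n}.$$

These are compositions of measurable maps, so they are jointly measurable in $x$ and $(I_1,\dots,I_n)$. By Fubini's theorem, $Z_n(x)$ and $\hat Z_n(x)$ both have law $\mathbf P^n(x,\cdot)$.

Fix a point $x_0\in X$. Call $X$ a *Borel space* if it is measurably isomorphic to a Borel subset of $\mathbb R$, as every Polish space is. The following quantile construction is standard [7, 9], and gives the same maps as in [3].

**Proposition 1.** *Every transition probability $\mathbf K$ on a Borel space is represented by an IFS on $S=(0,1)$ with Lebesgue measure. If $\mathbf K(x,\cdot)$ does not depend on $x$, the maps constructed are constant.*

*Proof.* Identify $X$ with a Borel subset of $\mathbb R$. Let $F(x,y)=\mathbf K(x,X\cap(-\infty,y])$ and $q(x,s)=\min\{y:F(x,y)\ge s\}$. The minimum exists because $F(x,\cdot)$ is a distribution function. For every $y$,

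$$\{(x,s):q(x,s)\le y\}=\{(x,s):s\le F(x,y)\}.$$

The set on the right is measurable, and its section at $x$ has length $F(x,y)$. Hence $q$ is jointly measurable and $q(x,\cdot)$ has law $\mathbf K(x,\cdot)$. Replace any value of $q$ outside $X$ by $x_0$. For each $x$, this affects only a null set of $s$. The last assertion is clear from the formula for $q$. □

**2.2. The mass balance.** The three conditions compared in [3] are the following. The first defines success of the Propp–Wilson method.

**(A)** There is a random variable $\hat Z$ such that, almost surely, $\hat Z_n$ is the constant map with value $\hat Z$ for all large $n$.

**(B)** For some $n_0\ge1$, the map $Z_{n_0}$ is constant on an event of positive probability.

**(C)** For some $n_0\ge1$, the kernel $\mathbf P^{n_0}$ satisfies (1).

Call $(s_1,\dots,s_k)$ a *reset word* if $w_{s_1}\circ\cdots\circ w_{s_k}$ is constant. The IFS is *regular* if, for each $k$, the reset words of length $k$ form a measurable subset of $S^k$. Product measures and $\Pr$ may be taken complete. Remark 1 compares this with the wording in [3].

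For any IFS, regular or not, let $D$ be a set of reset words that is measurable in each length. Allowing $D$ to omit some reset words corresponds to Wilson's "official" coalescence [15]; compare also the ideals of words in [14]. Let $T\le\infty$ be the first $n$ for which a word of $D$ occurs as consecutive letters of $(I_1,\dots,I_n)$. Put $\hat Z=\hat Z_T(x_0)$ if $T<\infty$, and $\hat Z=x_0$ otherwise.

A composition with a constant factor is constant, and further factors on the right do not change its value. Thus

$$\hat Z_n(x)=\hat Z\quad\text{for all }x\in X,\text{ whenever }T\le n. \tag{2}$$

Define

$$\lambda_n=\Pr(T\le n,\ \hat Z\in\cdot),\qquad \lambda=\Pr(T<\infty,\ \hat Z\in\cdot).$$

Since $\hat Z_n(x)$ has law $\mathbf P^n(x,\cdot)$, (2) gives

$$\mathbf P^n(x,\cdot)\ge\lambda_n,\qquad x\in X. \tag{3}$$

**Proposition 2.** *Suppose that $\Pr(T\le n_0)>0$ for some $n_0$. Then $T<\infty$ almost surely, (A) holds, and the law of $\hat Z$ is the unique invariant probability measure of $\mathbf P$.*

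*Proof.* Fix $n\ge1$, and construct $(T',\hat Z')$ in the same way from $I_{n+1},I_{n+2},\dots$. This pair is a copy of $(T,\hat Z)$ and is independent of $(I_1,\dots,I_n)$.

The event $\{T<\infty\}$ contains the disjoint events $\{T'<\infty\}$ and $\{T'=\infty,\ T\le n\}$. By (2), on the first we have $\hat Z=\hat Z_{n+T'}(x_0)=\hat Z_n(\hat Z')$, and on the second we have $\hat Z=\hat Z_n(x_0)$. Independence therefore gives

$$\lambda\ \ge\ \lambda\mathbf P^n+\Pr(T=\infty)\,\lambda_n. \tag{4}$$

The finite measures $\lambda$ and $\lambda\mathbf P^n$ have the same mass, so

$$\lambda=\lambda\mathbf P^n\qquad\text{and}\qquad \Pr(T=\infty)\Pr(T\le n)=0.$$

Taking $n=1$ gives invariance. Taking $n=n_0$ gives $T<\infty$ almost surely, and hence (A) by (2).

Finally, by (3), an invariant probability measure $\rho$ satisfies $\rho=\rho\mathbf P^n\ge\lambda_n$ for every $n$. Thus $\rho\ge\lambda$, and equality of masses gives $\rho=\lambda$. □

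**Theorem 1** (Athreya and Stenflo). *For a regular IFS, $(A)\Leftrightarrow(B)\Rightarrow(C)$. Conversely, a transition probability on a Borel space that satisfies (C) with $n_0=1$ has an IFS representation satisfying (A) and (B).*

*Proof.* Let $D$ consist of all reset words, so that $\{T\le n\}=\{\hat Z_n\text{ is constant}\}$. Reversing $(I_1,\dots,I_n)$ preserves its law. Hence (B) says that $\Pr(T\le n_0)>0$ for some $n_0$.

Condition (A) makes $T$ almost surely finite, so it implies (B). Condition (B) implies (A) by Proposition 2. It implies (C) by (3), with $\nu=\lambda_{n_0}/\lambda_{n_0}(X)$ and any $0<\alpha<\lambda_{n_0}(X)$.

The IFS required for the converse is built in the proof of Theorem 2. □

**Remark 1.** In [3], regularity is worded as measurability of the sets where $Z_n$ and $\hat Z_n$ are constant. We read this as measurability in terms of the letters, as the proof there does when it multiplies probabilities over blocks.

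Measurability on an arbitrary underlying space would not suffice. Split $(0,1)$ into sets $V,W$, both of outer measure one, and let $X=W^{\mathbb N}\cup\{*\}$. Let $w_s$ delete the first term of a sequence beginning with $s$, and send every other point to $*$. A word is then a reset word exactly when it has a letter in $V$. Toss one fair coin, and draw all the letters independently from the trace of Lebesgue measure on $V$ (heads) or on $W$ (tails). The letters are i.i.d. uniform, and every coalescence event equals "heads". So (B) holds and (A) fails.

## 3. The perfect sample

Suppose that $X$ is a Borel space and that (1) holds. Then

$$\mathbf Q(x,\cdot)=\frac{\mathbf P(x,\cdot)-\alpha\nu}{1-\alpha}$$

is a transition probability. Proposition 1 provides maps $f_s$ representing $\mathbf Q$ and constant maps $g_s$ representing $\nu$. We identify $g_s$ with its value, and write $\Sigma_n$ for the permutations of $\{1,\dots,n\}$.

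**Theorem 2** (Athreya and Stenflo). *Let $\mathbf P$ be a transition probability on a Borel space satisfying (1). Then $\mathbf P$ has a unique invariant probability measure $\pi$. Let $N,U_1,U_2,\dots$ be independent, with $\Pr(N=n)=\alpha(1-\alpha)^{n-1}$ for $n\ge1$ and each $U_j$ uniform on $(0,1)$. Form the $N!$ points*

$$X_\sigma=f_{U_{\sigma(1)}}\circ\cdots\circ f_{U_{\sigma(N-1)}}\big(g_{U_{\sigma(N)}}\big),\qquad\sigma\in\Sigma_N.$$

*Given $N=n$, these points are identically distributed. Each is marginally $\pi$-distributed: for every fixed choice of $\sigma_n\in\Sigma_n$, $n\ge1$, the point $X_{\sigma_N}$ has law $\pi$.*

*Proof.* Take $I_j=(U_j,C_j)$, where the $C_j$ are i.i.d. Bernoulli$(\alpha)$ variables independent of $(U_j)$. Set $w_{(s,0)}=f_s$ and $w_{(s,1)}=g_s$. This IFS represents $(1-\alpha)\mathbf Q+\alpha\nu=\mathbf P$. It satisfies (B), because $Z_1$ is constant on $\{C_1=1\}$.

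Let $D$ consist of the one-letter words $(s,1)$. Then $T=\min\{j:C_j=1\}$ is geometric$(\alpha)$ and independent of $(U_j)$. We may therefore take $N=T$, and then $\hat Z=X_{\mathrm{id}}$. Proposition 2 gives (A), which completes the converse in Theorem 1. It also shows that the law $\pi$ of $X_{\mathrm{id}}$ is the unique invariant probability measure.

Given $N=n$, the vector $(U_{\sigma(1)},\dots,U_{\sigma(n)})$ is uniform on $(0,1)^n$ for every $\sigma\in\Sigma_n$. Hence $X_\sigma$ and $X_{\mathrm{id}}$ have the same conditional law. Take $\sigma=\sigma_n$ and average over $n$. □

**Remark 2.** The Borel hypothesis serves only to produce $f$ and $g$. On any measurable space where $\mathbf Q$ has an IFS representation $f$, use letters $(s,y,c)$ with independent coordinates, $y\sim\nu$ and $c\sim$ Bernoulli$(\alpha)$. Let such a letter act as $f_s$ if $c=0$ and as the constant $y$ if $c=1$. The same proof, permuting the first $N-1$ values of $s$, gives the sample of size $(N-1)!$ in [3, Theorem 3(c)].

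**Remark 3.** Doeblin's convergence bound is now a consequence. By (3),

$$\pi(A)-\mathbf P^n(x,A)\le\lambda(A)-\lambda_n(A)\le\Pr(T>n).$$

Applying this also to $X\setminus A$ gives $|\mathbf P^n(x,A)-\pi(A)|\le(1-\alpha)^n$ under the hypotheses of Theorem 2.

## 4. Example

If (C) holds with $n_0>1$, Theorem 2 can be applied to $\mathbf P^{n_0}$, as in [3, Remark 16]. The kernel $\mathbf P$ itself, however, need not have a successful representation, even on a compact metric space.

**Example 1.** Let $X$ be the space of lines through the origin in $\mathbb R^3$, with its rotation-invariant probability measure $\nu$. Let $\mathbf P(x,\cdot)$ be uniform on the lines perpendicular to $x$.

*Condition (C) holds with $n_0=2$.* Both $\mathbf P^2(x,\cdot)$ and $\nu$ are invariant under rotations about $x$. It is therefore enough to compare their laws for the angle $\theta$, in radians, that a line makes with $x$. The second step chooses a uniform line in a plane containing $x$. Under $\mathbf P^2(x,\cdot)$, the angle is thus uniform between zero and a right angle, with density greater than $1/2$. Under $\nu$, its density is $\sin\theta\le1$. Hence $\mathbf P^2(x,\cdot)\ge\nu/2$.

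*No IFS representing $\mathbf P$ satisfies (A) or (B).* For $x\ne y$, exactly one line $z$ is perpendicular to both. Up to a null set, the equality $w_{I_1}(x)=w_{I_1}(y)$ forces $w_{I_1}(x)=z$, which has probability $\mathbf P(x,\{z\})=0$. Conditioning on $I_1,\dots,I_{n-1}$ and using induction, we obtain $Z_n(x)\ne Z_n(y)$ almost surely for every $n$. Reversing the letters gives the same conclusion for $\hat Z_n$. Both conditions therefore fail.
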